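# FedVSSAM-CP: Avoiding Saddle Points in Sharpness-Aware Federated Learning without Hessian Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning (FL) aims at flat minima. The convergence theorem of FedVSSAM (Xiao et al., 2026) bounds only the gradient, so a run that stays at a strict saddle also satisfies it. Standard remedies assume a Lipschitz Hessian or pay polynomially in the model dimension $d$. We propose FedVSSAM with curvature probing (FedVSSAM-CP), which occasionally replaces a training round by a random walk whose covariance is learned online. Using only gradient evaluations and no continuity of the Hessian, it retains the gradient rate stated for FedVSSAM. In addition, at all but a $2\delta$ fraction of its iterates, in expectation, some average of the global Hessians within distance $r$ has no eigenvalue below $-3\mu$. The expected number of extra rounds is independent of the training horizon, polynomial in $1/\mu$, $1/r$ and $1/\delta$, and polylogarithmic in $d$. We assume that each batch loss is smooth, and show that the original theorem fails without some condition of this kind.

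## 1 Introduction

FL trains one model on many devices, which take local steps between communications with a parameter server (PS) [2]. Sharpness-aware minimization (SAM) [3] is used in FL to steer training toward flat minima [4].

Xiao et al. [1] proposed FedVSSAM, in which one moving average guides the perturbation, the local update and the global update. Suppose $S$ of $N$ devices take $K$ local steps in each of $T$ rounds. After tuning, their main theorem states

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\tilde\theta^t)\|^2\lesssim \frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma_l^2}{NKT}}+\sqrt{\frac{L\Delta(\sigma_l^2+\sigma_g^2)}{ST}}. \tag{1}
$$

Here $\tilde\theta^t$ maximizes $F$ within the SAM radius $\rho$ of the iterate $\theta^t$, and $\sigma_l^2,\sigma_g^2$ bound batch noise and heterogeneity.

Bound (1) does not distinguish minima from saddles, although saddles can attract SAM [5]. This is hard to repair when only the gradient is Lipschitz, because negative curvature found at one point may disappear arbitrarily close by.

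Our approach starts from an exact identity. A Gaussian step with covariance $W$ changes the expected loss by $\frac12\langle W,\bar H\rangle$, where $\bar H$ is an average of Hessians around the starting point. Choosing $W$ is therefore an online learning problem over matrices. Either the learner lowers the loss, or the Hessians it has met average to a nearly positive semidefinite matrix. Our contributions are as follows.

- We strengthen (1) to a second-order guarantee. The additional cost is independent of $T$ and polylogarithmic in $d$ (Theorem 1 and Corollary 1). To our knowledge, this dependence on $d$ without Hessian continuity is new even for one machine with exact gradients.
- The learner is implemented by stateless devices that upload one vector per round. No matrix is formed.
- We give a counterexample to (1) under its literal hypotheses and prove a corrected bound, in which all batch noise is divided by $SK$.
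- The same second-order guarantee can be added to the faster first-order rate of variance-reduced FL (Theorem 2).

### 1.1 Related Work

The analyses of federated SAM in [1, 4, 6] and of momentum and variance reduction in [7, 8] give first-order guarantees. Second-order guarantees are known for stochastic problems [9–11], finite sums [12] and FL [13]. All of these assume a Lipschitz Hessian.

For first-order stationarity, smoothness can be avoided by averaging gradients over a ball, in the sense of Goldstein. Optimal dimension-free rates are known [14, 15]. Our criterion is the analogous enlargement of the generalized Hessian [16]. The closest work we know, by Guan and So [17], reaches such points through randomized smoothing at a cost polynomial in $d$. We cite that work from memory and use nothing from it.

Several of our tools are borrowed. The reduction to online learning is a second-order version of the conversion of Cutkosky, Mehta and Orabona [14]. The trace potential is a polynomial form of matrix multiplicative weights [18, 19], and the sampler is Oja's iteration [20]. Gradient differences replace Hessian–vector products in [10], and gradient and curvature steps are mixed at random in [11]. Choosing a difference quotient at a random scale follows the idea of quantitative differentiation [21]. Our momentum potential is of the type used in [22].

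## 2 System Model and Preliminaries

### 2.1 SAM-based Federated Learning

The objective is $F=\frac1N\sum_iF_i$ on $\mathbb R^d$, where $F_i=\mathbb E_\phi F_i(\cdot;\phi)$. Let $\Delta=F(\theta^0)-\inf F\in(0,\infty)$. Every round uses a fresh, uniformly random set of $S$ devices and independent batches. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

A **FedVSSAM round** [1] has mixing coefficients $\gamma_l,\gamma_g\in(0,1]$ and maps $(\theta,h)$ to $(\theta^+,h^+)$. Each selected device starts at $\theta_i^0=\theta$ and, for $k<K$, computes

$$
h_i^k=(1-\gamma_l)h+\gamma_l\nabla F_i(\theta_i^k;\phi_i^k),\qquad
\tilde g_i^k=\nabla F_i\Big(\theta_i^k+\rho\frac{h_i^k}{\|h_i^k\|};\phi_i^k\Big),
$$

$$
\theta_i^{k+1}=\theta_i^k-\eta_l\big((1-\gamma_l)h+\gamma_l\tilde g_i^k\big),
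$$

with $0/\|0\|=0$. Writing $\beta=\gamma_l\gamma_g$, the PS update is

$$
h^+=(1-\beta)h+\beta\bar g,\qquad \theta^+=\theta-\eta_gh^+,\qquad \bar g=\frac1{SK}\sum_{i,k}\tilde g_i^k. \tag{2}
$$

### 2.2 Saddle Points in FedVSSAM

If $\nabla F$ is Lipschitz, then $\nabla^2F$ exists almost everywhere.

**Definition 1 (Curvature at scale $r$).** Let $\mathcal H_r(\theta)$ be the closed convex hull of the Hessians $\nabla^2F(y)$ that exist at points with $\|y-\theta\|\le r$. Define

$$
c_r(\theta)=\max_{M\in\mathcal H_r(\theta)}\lambda_{\min}(M).
$$

Thus $c_r(\theta)\ge-\mu$ means that a single average of nearby Hessians has curvature at least $-\mu$ in every direction. If the Hessian has a modulus of continuity $\varpi$, then

$$
\lambda_{\min}(\nabla^2F(\theta))\ge c_r(\theta)-\varpi(r). \tag{3}
$$

**Lemma 1.** *Run FedVSSAM from $h^0=0$ with any learning rates and mixing coefficients.*

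*(a) For each $\rho\in(0,1]$ there is an instance with $1$-smooth $F_i$, $\sigma_l=1$, $\sigma_g=0$ and $\sup F-\inf F=1$ on which $\|\nabla F(\tilde\theta^t)\|>1/4$ for all $t$.*

*(b) For each $r>0$ there is an instance with $L$-smooth batch losses on which $c_r(\theta^t)<-L/2$ for all $t$.*

The proof is in Appendix A. Part (a) shows that smoothness of the mean losses $F_i$, as assumed in [1], does not imply (1). The reason is that the same batch selects the perturbed point and supplies the gradient there. Part (b) shows that a second-order guarantee requires a change to the algorithm.

## 3 FedVSSAM with Curvature Probing

We use the assumptions of [1], with smoothness imposed on each batch in view of Lemma 1(a). The two versions coincide when devices use exact local gradients.

**Assumption 1 (Smoothness).** Every $\nabla F_i(\cdot;\phi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** $\nabla F_i(\theta;\phi)$ has mean $\nabla F_i(\theta)$ and variance at most $\sigma_l^2$.

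**Assumption 3 (Bounded heterogeneity).** $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma_g$ for all $i$ and $\theta$.

Let $\tau\le2L$ be a common Lipschitz constant of the maps $\nabla F_i-\nabla F$. It measures the mismatch between local and global curvature, and $\tau=2L$ is always valid. Fix $K'\in\{1,\dots,K\}$ and set

$$
\chi=\frac{N-S}{S(N-1)},\qquad \sigma^2=\sigma_l^2+\sigma_g^2,\qquad \Sigma=\frac{\sigma_l^2}{SK}+\chi\sigma_g^2,\qquad V=\frac{16L^2}{SK'}+\chi\tau^2,
$$

with $\chi=0$ if $N=1$.

> **Algorithm 1 (FedVSSAM-CP).** Start from $\theta^0$ and $h^0=0$. For $t=0,\dots,T-1$:
>
> - with probability $1-p$, obtain $(\theta^{t+1},h^{t+1})$ by one FedVSSAM round;
> - with probability $p$, set $\theta^{t+1}=\mathrm{Probe}(\theta^t)$ and $h^{t+1}=0$.

### 3.1 Design of the Curvature Probe

Fix a scale $r>0$, a tolerance $\mu\in(0,L]$ and $\delta\in(0,1)$. The probe uses the parameters

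$$
a=\frac{\mu r}{50L}\sqrt{\frac\delta d},\qquad s=\frac r{10}\sqrt{\frac{\delta\mu}{Ld}},\qquad \ell=2\ln\frac ra=\ln\frac{2500\,dL^2}{\delta\mu^2},
$$

$$
n=\Big\lceil\frac{96\ell L^2}{\mu^2}\Big\rceil,\qquad m=\Big\lceil\frac{4\ell L}\mu+\frac{96\ell^2LV}{\mu^3}\Big\rceil,\qquad \alpha=\frac{\ell}{\mu m}.
$$

For a function $f$, write $f^{[s]}(y)=\mathbb Ef(y+s\omega)$ with $\omega\sim\mathcal N(0,I)$.

**Local Curvature Products.** A gradient difference is nonlinear in the displacement. At a random scale, however, it is close to a linear map.

**Lemma 2.** *For every $\varepsilon_0>0$ there is a randomized rule $\mathsf P(f,y,v)$, depending only on $d,s,\varepsilon_0$, that evaluates $\nabla f$ twice and has the following property. For every $L$-smooth $f$ there is a symmetric matrix $M$, determined by $f$, $y$ and the random seed but not by $v$, such that*

$$
\|M\|\le L,\qquad \mathbb EM=\nabla^2f^{[s]}(y),\qquad \|\mathsf P\|\le L\|v\|,\qquad \|\mathsf P-Mv\|_{L^2}\le\varepsilon_0L\|v\|.
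$$

The proof is in Appendix B. The accuracy $\varepsilon_0$ does not affect the number of queries. We choose it so that

$$
m(3/2)^m\varepsilon_0a\sqrt d\ \le\ e_0:=\frac{\mu}{100L}\min\{s,2^{-m}a\}. \tag{4}
$$

The resulting displacements are extremely small, so this rule relies on exact arithmetic. If Hessian–vector products are available by automatic differentiation, then $\mathsf P=\nabla^2f(y+s\omega)v$ has the same properties with $\varepsilon_0=0$.

**Global Random Walk.** The PS stores the points visited during the probe. It filters fresh Gaussian noise through their Hessians, which amplifies directions of persistent negative curvature.

> **Algorithm 2 (Probe$(\theta)$).** Set $x_0=\theta$. For $j=0,\dots,n$:
>
> 1. Draw $\xi\sim\mathcal N(0,I)$ and set $v=a\xi$.
> 2. Repeat for $m$ communication rounds:
>    - For each selected device $i$, draw $K'$ independent pairs $(\iota,\phi)$, where $\iota$ is uniform on $\{0,\dots,n-1\}$ and $\phi$ is a batch.
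>    - A pair contributes $\mathsf P(F_i(\cdot;\phi),y_\iota,v)+\mu v$ if $\iota<j$, and $0$ otherwise.
>    - The PS subtracts from $v$ the average of the $SK'$ contributions, multiplied by $\alpha$.
> 3. Set $v_j=\pm v$ with a fair random sign, and draw $u$ uniformly from $[0,1]$. Set $x_{j+1}=x_j+v_j$ and $y_j=x_j+\sqrt u\,v_j$.
> 4. If $\|x_{j+1}-\theta\|>r/2$ or $j=n$, return $x_{j+1}$.

In each round a device receives at most $K'+1$ vectors, evaluates at most $2K'$ gradients and uploads one vector. With $K'=1$, the messages have the same size as in FedVSSAM.

**Lemma 3.** *Under Assumptions 1 and 2, the probe uses at most $(n+1)m$ rounds. For every $\theta$, its output $\theta^+$ satisfies*

$$
\mathbb EF(\theta^+)\le F(\theta)+\frac{\mu r^2}{20}\Big(\delta-\mathbf 1\{c_r(\theta)<-3\mu\}\Big).
$$

The proof is in Appendix C. The decrease at a saddle does not depend on $d$, and the probe needs no loss values.

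## 4 Convergence Guarantee of FedVSSAM-CP Under Non-convex Setting

### 4.1 Convergence Theorem

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\eta_g\le\frac{\beta}{6L}$, $\eta_l\le\frac1{9KL}$ and $p\le\frac\beta{26}$. With $\Lambda=\frac{4p\mu r^2}{5\eta_g}$,*

$$
\begin{aligned}
&\frac1T\sum_{t<T}\Big(\mathbb E\|\nabla F(\theta^t)\|^2+\Lambda\Pr\big[c_r(\theta^t)<-3\mu\big]\Big)\\
&\qquad\le\frac{16\Delta}{\eta_gT}+16\beta\Sigma+176\big(L^2\rho^2+(\gamma_l\eta_lKL)^2\sigma^2\big)+\Lambda\delta .
\end{aligned} \tag{5}
$$

The proof is in Appendix D. For $p=0$, this is a corrected first-order theorem for FedVSSAM itself. For $p>0$, the same terms also bound the time spent at saddles.

**Corollary 1.** *Under Assumptions 1–3, set*

$$
\epsilon_T^2=\max\Big\{\frac{L\Delta}T,\sqrt{\frac{L\Delta\Sigma}T}\Big\},\qquad \beta=\frac{L\Delta}{T\epsilon_T^2},\qquad \eta_g=\frac\beta{6L},\qquad p=\frac{100\Delta}{\delta\mu r^2T}.
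$$

*Let $L\rho\le\epsilon_T$, $\eta_lKL\le1/9$ and $\gamma_l\eta_lKL\sigma\le\epsilon_T$. If $T$ is large enough that $2600\,\epsilon_T^2\le\delta L\mu r^2$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\tilde\theta^t)\|^2\lesssim\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma_l^2}{SKT}}+\sqrt{\frac{\chi L\Delta\sigma_g^2}T}, \tag{6}
$$

$$
\frac1T\sum_{t<T}\Pr\big[c_r(\theta^t)<-3\mu\big]\le2\delta . \tag{7}
$$

*Bound (6) also holds at $\theta^t$. The expected number of communication rounds is at most $T+R$, where*

$$
R=O\!\left(\frac{L^3\Delta\,\ell^2}{\delta\mu^4r^2}\Big(1+\frac{\ell V}{\mu^2}\Big)\right). \tag{8}
$$

Since $\chi\le1/S$, bound (6) implies (1). The conclusion (7) is new, and its cost $R$ does not grow with $T$.

One can also let $\mu$ decrease with $T$. For fixed $r,\delta$ and large $T$, the overhead is $O(T)$ at a tolerance

$$
\mu=\tilde O\!\left(\Big(\frac{L^3\Delta}{\delta r^2T}\Big)^{1/4}+\Big(\frac{L^3V\Delta}{\delta r^2T}\Big)^{1/6}\right).
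$$

Because $V\le20L^2/S$, the leading term has linear speedup in $S$.

### 4.2 Discussion

**Dependence on the dimension.** The direct alternative is to smooth $F$ isotropically and apply a method for Lipschitz Hessians. Gaussian smoothing of total radius $r$ gives a Hessian Lipschitz constant $L_2$ of order $L\sqrt d/r$. The usual count of $L_2^2\Delta/\mu^3$ negative-curvature steps is then linear in $d$. In (8), the dimension enters only through $\ell^3$.

For one machine with exact gradients, Corollary 1 finds a point with $\|\nabla F\|\le\epsilon$ and $c_r\ge-3\mu$, with constant probability. The expected number of gradient evaluations is $O(L\Delta\epsilon^{-2})+\tilde O(L^5\Delta\mu^{-6}r^{-2})$.

**Continuous Hessians.** By (3), any modulus of continuity of the global Hessian turns (7) into a bound on $\lambda_{\min}(\nabla^2F(\theta^t))$. For an $L_2$-Lipschitz Hessian, take $r=\mu/L_2$ and $\mu=\sqrt{L_2\epsilon}$. This gives the usual approximate local minima with $R=\tilde O(\epsilon^{-3}+V\epsilon^{-4})$, the same exponent that (1) needs for the gradient alone. Methods designed for that smaller class are faster on it [11].

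**Variance reduction.** Under Assumption 1, the first-order rate (6) can be improved by the STORM estimator [8, 23]. The probe is compatible with it. Let $\hat g$ be the average of the $SK$ batch gradients of one round, and replace the FedVSSAM round by

$$
\theta^+=\theta-\eta h,\qquad h^+=\hat g(\theta^+)+(1-\beta)\big(h-\hat g(\theta)\big). \tag{9}
$$

At the start and after each probe, set $h$ to the average of $\hat g$ at the current point over $\lceil1/\beta\rceil$ rounds.

**Theorem 2.** *Under Assumptions 1–3 and for all sufficiently small $\epsilon$, this variant can be tuned to satisfy (7) and $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le38\epsilon^2$. Its expected number of rounds is*

$$
O\Big(\frac{L\Delta}{\epsilon^2}+\frac{\Delta\sqrt{V\Sigma}}{\epsilon^3}\Big)+R.
$$

The proof is in Appendix E. The first two terms are the known cost of minibatch STORM; the addition is (7).

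## 5 Conclusion

We strengthened the convergence theorem of FedVSSAM from first-order to second-order stationarity, without Hessian continuity and at a cost polylogarithmic in the dimension. We do not claim that the powers of $\mu$ in (8) are optimal. The term $L^2\rho^2$ remains, as in [1], and the PS stores up to $n$ points during a probe. The results are theoretical, and the method has not been tested empirically.

## References

[1] B. Xiao, Y. Gao, B. Li, W. Ni, X. Wang, T. Q. S. Quek. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] P. Foret et al. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[4] Z. Qu et al. Generalized federated learning via sharpness aware minimization. ICML, 2022.

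[5] E. M. Compagnoni et al. An SDE for modeling SAM: Theory and insights. ICML, 2023.

[6] J. Liu et al. FedNSAM: Consistency of local and global flatness for federated learning. arXiv:2602.23827, 2026.

[7] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.

[8] K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[9] C. Jin et al. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. J. ACM, 2021.

[10] Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.

[11] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[12] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

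[13] T. Murata, T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. NeurIPS, 2022.

[14] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[15] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[16] J.-B. Hiriart-Urruty, J.-J. Strodiot, V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim., 1984.

[17] J. Guan, A. M.-C. So. Preprint on computing Goldstein approximate second-order stationary points (bibliographic details not verified).

[18] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[19] Z. Allen-Zhu, Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. ICML, 2017.

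[20] E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.

[21] J. R. Dorronsoro. A characterization of potential spaces. Proc. AMS, 1985.

[22] Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. NeurIPS, 2020.

[23] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

## A Proof of Lemma 1

**(a)** Let $d=1$ and $\theta^0=0$, and let $\phi$ be uniform on $\{\pm1\}$. Give every device the batch loss $\frac12\sin\theta+\phi\,\psi(\theta)$, where $\psi$ is smooth and

$$
|\psi'|\le1,\qquad \psi'(0)=1,\qquad \psi'(\pm\rho)=\mp\tfrac12\cos\rho.
$$

At $(\theta,h)=(0,0)$, the batch gradient $\frac12+\phi$ has sign $\phi$. The perturbed point is therefore $\phi\rho$, and the gradient of the same batch vanishes there. Hence the state never changes, and $|F'(\tilde\theta^t)|=\frac12\cos\rho>\frac14$.

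**(b)** Take any $L$-smooth batch losses in the first $d-1$ coordinates, add $Lr^2\cos(\theta_d/r)$ to each, and start with $\theta_d=0$. All computed gradients have last coordinate zero, so $\theta_d^t=0$ for all $t$. Every $M\in\mathcal H_r(\theta^t)$ then has $M_{dd}\le-L\cos1<-L/2$. ∎

## B Proof of Lemma 2

We use the fact that $\mathcal N(y,b^2I)$ and $\mathcal N(y',b^2I)$ have total variation distance at most $\|y-y'\|/(2b)$.

Fix $\vartheta\in(0,\frac12)$ and an integer $Q$. With independent standard Gaussians $\omega_q$, define

$$
s_q=s\vartheta^{2q},\qquad Y_0=y,\qquad Y_{q+1}=Y_q+\sqrt{s_q^2-s_{q+1}^2}\;\omega_q,\qquad M_q=\nabla^2f^{[s_q]}(Y_q).
$$

By the Gaussian semigroup property, $(M_q)$ is a martingale. Since $\|M_q\|\le L$, orthogonality of its increments gives

$$
\sum_{q<Q}\mathbb E\|M_{q+1}-M_q\|_F^2\le dL^2 .
$$

Draw $q$ uniformly from $\{0,\dots,Q-1\}$ and set $M=M_q$. For a unit vector $v$, define

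$$
\mathsf P=\frac{\nabla f(Y_{q+1}+\vartheta s_qv)-\nabla f(Y_{q+1})}{\vartheta s_q},
$$

and extend the rule to all $v$ by positive homogeneity. The first three claims follow at once.

For the last claim, note that $\|\nabla f-\nabla f^{[s_{q+1}]}\|\le L\sqrt d\,s_{q+1}$. Hence $\mathsf P$ is within $2L\sqrt d\,\vartheta$ of

$$
\mathsf P'=\int_0^1\nabla^2f^{[s_{q+1}]}(Y_{q+1}+t\vartheta s_qv)\,v\,dt .
$$

Given $q$ and $Y_q$, the laws of $Y_{q+1}+t\vartheta s_qv$ and $Y_{q+1}$ are within $\vartheta$ in total variation. The function $z\mapsto\|(\nabla^2f^{[s_{q+1}]}(z)-M_q)v\|^2$ takes values in $[0,4L^2]$. By Jensen's inequality,

$$
\mathbb E\|\mathsf P'-Mv\|^2\le dL^2/Q+4L^2\vartheta .
$$

Thus $\mathbb E\|\mathsf P-Mv\|^2\le L^2(8d\vartheta^2+2d/Q+8\vartheta)$. This is at most $\varepsilon_0^2L^2$ for small $\vartheta$ and large $Q$. ∎

## C Proof of Lemma 3

Write $\bar F=F^{[s]}$ and $H(y)=\nabla^2\bar F(y)=\mathbb E\nabla^2F(y+s\omega)$. Smoothness and the total variation bound of Appendix B give

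$$
|\bar F-F|\le\tfrac12Lds^2,\qquad \|H\|\le L,\qquad \|H(y)-H(y')\|\le\frac Ls\|y-y'\|. \tag{10}
$$

Define

$$
P_j=I-\frac\alpha n\sum_{\iota<j}\big(H(y_\iota)+\mu I\big),\qquad W_j=a^2P_j^{2m},\qquad w_j=\operatorname{tr}W_j,\qquad \Psi_j=a^2\operatorname{tr}P_j^{2m+1}.
$$

Since $\alpha\le1/(4L)$ and $\mu\le L$, we have $\frac12I\preceq P_j\preceq\frac32I$ for $j\le n$, and $P_{n+1}\succeq0$. In particular, every $\Psi_j$ is nonnegative.

In Steps 1–3 we condition on the history before step $j$. We write $P=P_j$, $x=x_j$ and $A=aP^m$, so that $AA^\top=W_j$ and $\|A\|_F^2=w_j$.

**Step 1: The sampler is close to a linear map with mean $A$.** In round $l$ of the sampler, replace each product by its matrix $M$ from Lemma 2. Let $X_l$ be the average of the $SK'$ matrices $(M+\mu I)\mathbf 1\{\iota<j\}$.

The $X_l$ are independent of each other and of $\xi$. They satisfy $\|X_l\|\le2L$ and $\mathbb E(I-\alpha X_l)=P$. Put

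$$
B=a(I-\alpha X_m)\cdots(I-\alpha X_1),\qquad D=B-A,\qquad\text{so that }\mathbb ED=0 .
$$

Each round multiplies the norm of $v$, and that of any earlier error, by at most $3/2$. It adds a new error of $L^2$ norm at most $\alpha\varepsilon_0L\|v\|_{L^2}$. By (4), the final vector satisfies

$$
\|v-B\xi\|_{L^2}\le e_0\le\frac\mu{100L}\min\{s,\sqrt{w_j}\}. \tag{11}
$$

We next bound $D$. Let $Z_l=X_l-\mathbb EX_l$. For any linear map $\mathcal L$ on matrices, the variance formula for sampling without replacement gives

$$
\mathbb E\|\mathcal L(Z_l)\|_F^2=\chi\,\mathbb E\|\mathcal L(Z')\|_F^2+\frac1{SK'}\mathbb E\|\mathcal L(Z'')\|_F^2 . \tag{12}
$$

Here $Z'$ is the mean matrix of a uniform device minus the global mean, so $\|Z'\|\le\tau$. The matrix $Z''$ is one contribution minus its device's mean, so $\|Z''\|\le4L$.

Expand $B=a\prod_l(P-\alpha Z_l)$. Terms that use different subsets of the $Z_l$ are orthogonal in expectation. By Hölder's inequality for Schatten norms, a product of $m-k$ copies of $P$ and matrices $U_1,\dots,U_k$, in any order, has Frobenius norm at most

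$$
\|P^{m-k}\|_F\prod_{b\le k}\|U_b\|\le2^k\|P^m\|_F\prod_{b\le k}\|U_b\| .
$$

Applying (12) to each of the $k$ random factors of a term yields

$$
\mathbb E\|D\|_F^2\le w_j\sum_{k\ge1}\binom mk(4\alpha^2V)^k\le w_j\big(e^{4\alpha^2Vm}-1\big)\le\frac{\mu}{12L}\,w_j, \tag{13}
$$

because $4\alpha^2Vm\le\mu/(24L)$. Since $\mathbb E\|B\xi\|^2=w_j+\mathbb E\|D\|_F^2$, (11) and (13) also give

$$
0.98\,w_j\le\mathbb E\|v_j\|^2\le1.11\,w_j . \tag{14}
$$

**Step 2: The change in loss.** Let $y=x+\sqrt u\,B\xi$. Given $B$, Gaussian integration by parts gives, for fixed $u>0$,

$$
\frac{d}{du}\mathbb E_\xi\bar F(y)=\tfrac12\mathbb E_\xi\langle H(y),BB^\top\rangle.
$$

Integrating over $u\in[0,1]$,

$$
\mathbb E\bar F(x+B\xi)-\bar F(x)=\tfrac12\mathbb E\langle H(y),BB^\top\rangle . \tag{15}
$$

We need to replace $BB^\top$ by $W_j$, although $y$ depends on $B$. We have

$$
BB^\top-W_j=DB^\top+BD^\top-DD^\top.
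$$

For fixed $u$, a second integration by parts gives

$$
\sqrt u\;\mathbb E\langle H(y),DB^\top\rangle=\mathbb E\langle\nabla\bar F(y),D\xi\rangle=\mathbb E\big\langle\nabla\bar F(y)-\nabla\bar F(x+\sqrt uA\xi),\,D\xi\big\rangle .
$$

The last equ                                                    holds because $D$ is centered and independent of $\xi$. By smoothness, the right side has absolute value at most $\sqrt u\,L\,\mathbb E\|D\|_F^2$. The term $BD^\top$ contributes the same amount, and $|\langle H,DD^\top\rangle|\le L\|D\|_F^2$. Therefore

$$
\big|\mathbb E\langle H(y),BB^\top-W_j\rangle\big|\le3L\,\mathbb E\|D\|_F^2\le\tfrac14\mu w_j . \tag{16}
$$

We now pass from $\pm B\xi$ to the actual step $v_j=\pm v$, using the same sign and the same $u$. The function $z\mapsto\frac12(\bar F(x+z)+\bar F(x-z))$ has gradient of norm at most $L\|z\|$. So the expected loss changes by at most $1.06L\sqrt{w_j}\,e_0$.

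By (10), the quantity $\frac12\mathbb E\langle W_j,H(y)\rangle$ changes by at most $w_jLe_0/(2s)$. By (11), these two errors total at most $\mu w_j/50$. Together with (15) and (16), this gives

$$
\mathbb E\bar F(x_{j+1})-\bar F(x_j)\le\tfrac12\mathbb E\langle W_j,H(y_j)\rangle+\big(\tfrac18+\tfrac1{50}\big)\mu w_j . \tag{17}
$$

**Step 3: The change in the potential.** Let $q=2m+1$ and $\nu=q\alpha/n$. The choices of $n$ and $\alpha$ give

$$
\frac{2\mu}{97L^2}\le\nu\le\frac\mu{32L^2}.
$$

We have $P_{j+1}=P-U$, where $U=\frac\alpha n(H(y_j)+\mu I)$ and $2q\|U\|\le4\nu L\le1$. Expand $\operatorname{tr}(P-U)^q$. By Hölder's inequality, a term with $k\ge2$ factors $U$ has absolute value at most

$$
\|U\|^k\operatorname{tr}P^{q-k}\le2^{k-1}\|U\|^k\operatorname{tr}P^{q-1}.
$$

These terms total at most $\frac12(2q\|U\|)^2\operatorname{tr}P^{q-1}$. Hence

$$
\Psi_{j+1}-\Psi_j\le-\nu\langle W_j,H(y_j)\rangle-\nu\mu w_j+8\nu^2L^2w_j . \tag{18}
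$$

Divide (18) by $2\nu$, take expectations and add (17). The Hessian terms cancel, and (14) gives

$$
\mathbb E\Big[\bar F(x_{j+1})-\bar F(x_j)+\frac{\Psi_{j+1}-\Psi_j}{2\nu}\Big]\le\Big(-\frac12+\frac14+\frac1{50}\Big)\mu w_j\le-\frac\mu5\,\mathbb E\|v_j\|^2 . \tag{19}
$$

**Step 4: Summation.** Whether step $j$ is executed is determined before that step, so we may sum (19) over the executed steps. The random signs make $(x_j)$ a martingale, so $\mathbb E\sum_j\|v_j\|^2=\mathbb E\|\theta^+-\theta\|^2$. Using $\Psi_0=a^2d$, $\Psi_j\ge0$ and (10), we obtain

$$
\mathbb EF(\theta^+)-F(\theta)\le Lds^2+\frac{a^2d}{2\nu}-\frac\mu5\mathbb E\|\theta^+-\theta\|^2\le\frac{\delta\mu r^2}{50}-\frac\mu5\mathbb E\|\theta^+-\theta\|^2 . \tag{20}
$$

It remains to show that $c_r(\theta)<-3\mu$ implies $\mathbb E\|\theta^+-\theta\|^2\ge r^2/4$. If the probe returns before step $n$, then $\|\theta^+-\theta\|>r/2$.

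Otherwise $x_0,\dots,x_n$ all lie within $r/2$ of $\theta$, and by convexity so do $y_0,\dots,y_{n-1}$. Markov's inequality gives

$$
\Pr\big[s\|\omega\|>r/2\big]\le\frac{4ds^2}{r^2}\le\frac\mu{2L}.
$$

So each $H(y_\iota)$ is within $\mu$ of $\mathcal H_r(\theta)$ in operator norm, and so is their average. That average therefore has an eigenvalue below $-2\mu$. Consequently $P_n$ has an eigenvalue at least $1+\alpha\mu$. Since $\alpha\mu\le1/4$,

$$
w_n\ge a^2(1+\alpha\mu)^{2m}\ge a^2e^{\ell}=r^2 .
$$

By (14) and the symmetry of $v_n$, the conditional expectation of $\|x_{n+1}-\theta\|^2$ is at least $0.98r^2$. The two cases and (20) prove the lemma. ∎

## D Proof of Theorem 1 and Corollary 1

Write $\eta=\eta_g$, condition on $(\theta,h)$, and let $g=\nabla F(\theta)$. Define

$$
z=\theta-\frac{\eta(1-\beta)}\beta h,\qquad \Phi=F(z)+\frac\eta{4\beta}\|h\|^2 .
$$

Since $L\eta/\beta\le1/6$, we have $\|\nabla F(z)-g\|\le\|h\|/6$.

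**A training round.** Write $\bar g=g+\zeta+b$, where

$$
\zeta=\frac1{SK}\sum_{i,k}\nabla F_i(\theta;\phi_i^k)-g,\qquad \mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\Sigma .
$$

Let $d_i=\max_{k\le K}\|\theta_i^k-\theta\|$ and $\kappa=\eta_lKL\le1/9$. Assumption 1 gives, for every realization,

$$
\|b\|\le L\rho+\frac1S\sum_iLd_i,\qquad
Ld_i\le\kappa\Big(\|h\|+\frac{\gamma_l}K\sum_k\|\nabla F_i(\theta;\phi_i^k)\|+Ld_i+L\rho\Big).
$$

Since $\|\nabla F_i(\theta;\phi)\|_{L^2}\le\|g\|+\sigma$, it follows that

$$
\|b\|_{L^2}\le\tfrac18(\|h\|+\|g\|)+\tfrac98(L\rho+\kappa\gamma_l\sigma).
$$

With $\Gamma=11(L^2\rho^2+\kappa^2\gamma_l^2\sigma^2)$, we get

$$
2\,\mathbb E\|b\|^2\le\tfrac18(\|h\|^2+\|g\|^2)+\Gamma . \tag{21}
$$

Let $\bar m=\mathbb E\bar g$ and $\mathsf v=\mathbb E\|\bar g-\bar m\|^2\le2\Sigma+2\mathbb E\|b\|^2$. By (2), $z^+=z-\eta\bar g$. Smoothness and the polarization identity give

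$$
\frac{\mathbb EF(z^+)-F(z)}\eta\le-\tfrac12\|\nabla F(z)\|^2-\tfrac12\|\bar m\|^2+\tfrac1{36}\|h\|^2+\mathbb E\|b\|^2+\tfrac\beta{12}\big(\|\bar m\|^2+\mathsf v\big).
$$

We also have

$$
\mathbb E\|h^+\|^2\le(1-\beta)\|h\|^2+\beta\|\bar m\|^2+\beta^2\mathsf v,\qquad \|\nabla F(z)\|^2\ge\tfrac12\|g\|^2-\tfrac1{36}\|h\|^2 .
$$

Combining these inequalities and then using (21),

$$
\frac{\mathbb E\Phi^+-\Phi}{\eta}\le-\tfrac14\|g\|^2-\tfrac5{24}\|h\|^2+2\mathbb E\|b\|^2+\beta\Sigma\le-\tfrac18\|g\|^2+\beta\Sigma+\Gamma . \tag{22}
$$

**A probe.** After a probe, $\Phi^+=F(\theta^+)$. By smoothness, the cost of resetting $h$ is

$$
F(\theta)-\Phi\le\frac\eta\beta\Big(\|g\|\|h\|-\tfrac16\|h\|^2\Big)\le\frac{3\eta}{2\beta}\|g\|^2 . \tag{23}
$$

**Combining the two.** For $p\le\beta/26$, we have $\frac{1-p}8-\frac{3p}{2\beta}\ge\frac1{16}$. Thus (22), (23) and Lemma 3 show that one iteration of Algorithm 1 satisfies

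$$
\mathbb E\Phi^+-\Phi\le-\frac\eta{16}\|g\|^2+\eta(\beta\Sigma+\Gamma)+\frac{p\mu r^2}{20}\Big(\delta-\mathbf 1\{c_r(\theta)<-3\mu\}\Big).
$$

Initially $\Phi=F(\theta^0)$, and always $\Phi\ge\inf F$. Summing over $t$ and multiplying by $16/(\eta T)$ proves (5).

**The corollary.** The stated choices give $\beta\le1$, $\Delta/(\eta T)=6\epsilon_T^2$, $\beta\Sigma\le\epsilon_T^2$ and $\Lambda\delta=480\epsilon_T^2$. The condition on $T$ is exactly $p\le\beta/26$. The right side of (5) is therefore at most $944\epsilon_T^2$.

Dividing by $\Lambda$ gives (7). The inequality $\|\nabla F(\tilde\theta^t)\|\le\|\nabla F(\theta^t)\|+L\rho$ gives (6). The expected number of probes is $pT=100\Delta/(\delta\mu r^2)$, and multiplying by $(n+1)m$ gives (8). ∎

## E Proof of Theorem 2

Choose

$$
\beta=\min\Big\{1,\frac{\epsilon^2}\Sigma\Big\},\qquad \eta=\frac12\min\Big\{\frac1L,\sqrt{\frac\beta V}\Big\},\qquad T=\Big\lceil\frac\Delta{\eta\epsilon^2}\Big\rceil,\qquad p=\frac{100\Delta}{\delta\mu r^2T},
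$$

with $\beta=1$ if $\Sigma=0$. As $\epsilon\to0$, we have $\beta T\to\infty$. For small $\epsilon$, therefore, $p\le\beta/2$, $T\ge1/\beta$ and $\eta\epsilon^2T\le2\Delta$.

Let $g=\nabla F(\theta)$, $\zeta=h-g$ and $\Phi=F(\theta)+\frac\eta{2\beta}\|\zeta\|^2$. For the update (9), smoothness gives

$$
F(\theta^+)\le F(\theta)-\tfrac\eta2\|g\|^2-\tfrac\eta4\|h\|^2+\tfrac\eta2\|\zeta\|^2.
$$

The difference $\hat g(\theta^+)-\hat g(\theta)$ has variance at most $V\eta^2\|h\|^2$, so

$$
\mathbb E\|\zeta^+\|^2\le(1-\beta)\|\zeta\|^2+2\beta^2\Sigma+2V\eta^2\|h\|^2 .
$$

Together these give $\mathbb E\Phi^+-\Phi\le-\frac\eta2\|g\|^2+\eta\epsilon^2$.

Each refresh of $h$ leaves $\mathbb E\|\zeta\|^2\le\beta\Sigma$, and so adds at most $\eta\Sigma/2$ to the expected potential. The expected number of refreshes is $1+pT\le\frac32\beta T$. Summing over the iterations and using Lemma 3,

$$
\frac\eta4\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2+\frac{5\Delta}{\delta T}\sum_{t<T}\Pr\big[c_r(\theta^t)<-3\mu\big]\le\Delta+\tfrac74\eta\epsilon^2T+5\Delta\le9.5\,\Delta .
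$$

This proves both guarantees. The refreshes take $O(T)$ rounds in expectation, and the probes take at most $R$. Since $V\le20L^2$, we have $T=O(L\Delta\epsilon^{-2}+\Delta\sqrt{V\Sigma}\,\epsilon^{-3})$. ∎
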